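# On the Modified Likelihood and the Nonexistence of a Universally Consistent Entropy Estimator

Claude

*Autonomous unpublished manuscript*

## Summary

As the bandwidth shrinks, the modified (cross-validated) likelihood of a kernel density estimator is meant to approach minus the entropy. Marron and Taylor (1984) observed that convergence for each fixed bandwidth gives no assurance of this. It is proved here that no repair works in general: no estimator is consistent, even in probability, for all densities on $\mathbb R^d$ with finite entropy. This answers a question of Devroye and Györfi (2022) in the negative.

For classes of finite-entropy densities which contain those of bounded support and are closed under conditioning on unions of unit cubes, a necessary and sufficient condition for consistent estimation is found. Whenever any estimator is consistent on such a class, a trimmed modified likelihood is strongly consistent on it, uniformly over a range of bandwidths. Finally, among the functionals $\int\Phi(f)$ with $\Phi$ continuous and $\Phi(0)=0$, those which can be estimated consistently wherever they converge absolutely are determined.

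## 1. Introduction

Suppose $X_1,\dots,X_n$ are independent, with density $f$ and distribution $F$ on $\mathbb R^d$. For a kernel $K$ and a bandwidth $\lambda$, put $K_\lambda(x)=\lambda^{-d}K(x/\lambda)$ and

$$f_\lambda(x,\mathbf X_{(i)})=(n-1)^{-1}\sum_{j\ne i}K_\lambda(x-X_j).$$

The modified likelihood is

$$\hat R^{CV}(\lambda)=n^{-1}\sum_{i=1}^n\log f_\lambda(X_i,\mathbf X_{(i)}). \tag{1.1}$$

Wong (1983) gave conditions under which, for fixed $\lambda$,

$$\hat R^{CV}(\lambda)\to\int\log(f*K_\lambda)\,dF\qquad\text{a.s.} \tag{1.2}$$

Marron and Taylor (1984) objected that $\lambda$ must tend to zero with $n$. They pointed to a density for which (1.1) then tends to $-\infty$, and they recovered (1.2), uniformly over a shrinking range of $\lambda$, for densities supported and bounded below on an interval. When $\lambda\to0$ the intended limit is $-H(f)$, where

$$H(f)=-\int f\log f$$

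is the entropy. Their work thus raises two questions. Can the likelihood be modified further, by trimming, jackknifing or choosing $\lambda$ from the data, so that it reaches this limit for every $f$ in

$$\mathcal D=\Big\{f:\ \int f|\log f|<\infty\Big\}\ ?$$

If not, what must be assumed about $f$?

Kernel estimators of $H(f)$ go back to Ahmad and Lin (1976); see also Hall and Morton (1993) and the survey of Beirlant et al. (1997). The histogram estimators of Györfi and van der Meulen (1987) are strongly consistent when the integer part of $X$ has finite discrete entropy. That result is sometimes quoted without the tail condition, which by Theorem 1 below cannot be omitted. Devroye and Györfi (2022) showed that the nearest neighbor estimator of Kozachenko and Leonenko converges in mean exactly when $E\log(1+|X|)<\infty$. They stated as an open problem whether some estimator is consistent whenever $H(f)$ is finite, and guessed that data dependent partitions would give one.

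Earlier negative results on entropy concern rates (Antos and Kontoyiannis (2001)) or confidence sets (Pichler, Piantanida and Koliander (2020)). They do not preclude consistency. Indeed, on a countable set the plug-in estimator is consistent whenever the entropy is finite.

In Section 2 it is shown that the answer to the first question is no, for every estimator, and the exact tail condition is found. Section 3 answers the second question for the classes described in the Summary, and treats other integral functionals. Proofs are in the appendix.

Two ingredients of the proofs are classical. Oscillations too fine for a given sample to detect were used by Devroye (1983) and Donoho (1988). Topological obstructions to consistency were studied by Le Cam and Schwartz (1960) and Dembo and Peres (1994).

## 2. Counterexamples

An *estimator* is a sequence $T_n$ of measurable functions of $X_1,\dots,X_n$, possibly using independent randomization, with values in $[-\infty,\infty]$. It is *consistent* for $f$ if $T_n\to H(f)$ in probability under $f$. Every variant of $-\hat R^{CV}$, with any data driven tuning, is an estimator in this sense.

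**Theorem 1:**

(a) *If $T_n$ is consistent for every bounded density with bounded support, then there is a set $A$ of volume one such that, under the uniform density on $A$, $T_n\to+\infty$ in probability along a subsequence. The entropy of this density is zero.*

(b) *If $T_n$ is consistent for every $C^\infty$ density with bounded support, then the same divergence occurs under some $C^\infty$ density in $\mathcal D$ which vanishes at infinity.*

*In particular, no estimator is consistent for every $f\in\mathcal D$.*

The mechanism is as follows. A small mass $\varepsilon$, spread evenly over a remote region of volume $L$, contributes $\varepsilon\log(L/\varepsilon)$ to the entropy, and this can be made as large as desired. A consistent estimator must report the contribution at some sample size $n$. Now gather the same mass into very many, very thin slabs of height one. The contribution disappears, but a sample of size $n$ cannot tell. Since $\varepsilon$ is arbitrary, this can be repeated indefinitely. The proof shows that the sets in (a) are typical in the sense of Baire category.

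To see which tails permit this, let $p_z$ be the probability of the unit cube $z+[0,1)^d$, $z\in\mathbb Z^d$, and let $H(p)=-\sum_z p_z\log p_z$.

**Theorem 2:** *Fix a probability distribution $p$ on $\mathbb Z^d$. There is an estimator which is consistent for all $f\in\mathcal D$ with cube probabilities $p$ if and only if $H(p)<\infty$. When $H(p)=\infty$, there is none even for those $f$ which are bounded by one.*

Sufficiency is the known half; it also follows from Section 3. Note that the estimator is allowed to know $p$.

If $K$ is a bounded density with bounded support, and is bounded away from zero near the origin, then the right side of (1.2) is finite exactly when $H(p)<\infty$ (see the appendix). So the condition which makes Wong's limit finite is the one that every estimator needs, if only the cube probabilities are restricted.

**Corollary 1:** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing. There is an estimator which is consistent for all $f\in\mathcal D$ with $E\varphi(|X|)<\infty$ if and only if $\liminf_{t\to\infty}\varphi(t)/\log t>0$.*

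Hence the logarithmic moment required by the nearest neighbor estimator cannot be replaced by a weaker moment for any method.

## 3. Positive Results

The examples above combine heavy tails with structure at unforeseeably fine scales. It will now be seen that, for a wide family of classes, this is the only obstacle.

For integers $r\ge1$ let $Q_r=[-r,r)^d$. For $k\ge0$, the *cubes of order $k$* are the sets $2^{-k}(z+[0,1)^d)$, and $\Pi_kf$ is the function obtained by averaging $f$ over each of them. For $f\in\mathcal D$ and a finite union $B$ of unit cubes, define

$$G_k(f,B)=\int_B f\log\frac{f}{\Pi_kf}=\int_B f\log f-\int_B\Pi_kf\log\Pi_kf. \tag{3.1}$$

For every $f\in\mathcal D$ and every fixed $r$, $G_k(f,Q_r)\to0$ as $k\to\infty$. Call a class $\mathcal C\subset\mathcal D$ *resolvable* if one sequence $k_r$ satisfies

$$\lim_{r\to\infty}G_{k_r}(f,Q_r)=0\qquad\text{for every }f\in\mathcal C. \tag{3.2}$$

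Thus resolvability says that an iterated limit can be replaced by a single limit.

Call $\mathcal C\subset\mathcal D$ a *tail class* if it has two properties:

- It contains every member of $\mathcal D$ with bounded support.
- If $f\in\mathcal C$ and $A$ is a finite or infinite union of unit cubes with $F(A)>0$, then $f1_A/F(A)\in\mathcal C$.

Examples are $\mathcal D$ itself, the classes in Corollary 1, and $\{f\in\mathcal D: H(p)<\infty\}$.

The kernel is assumed to be a bounded probability density which is bounded away from zero near the origin, with $K(tu)$ nonincreasing in $t>0$ for each $u$. This covers the uniform, Epanechnikov and normal kernels. The bandwidths considered are

$$\Lambda_n=[\,n^{-\gamma},\ \bar\lambda_n\,],\qquad 0<\gamma<1/d,\quad n^{-\gamma}\le\bar\lambda_n\to0 .$$

For integers $r_n\to\infty$, the trimmed modified likelihood is

$$\hat R^{Trim}(\lambda)=n^{-1}\sum_{i=1}^n 1_{Q_{r_n}}(X_i)\,\log\big(f_\lambda(X_i,\mathbf X_{(i)})+r_n^{-d-1}\big).$$

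The idea of restricting (1.1) to a bounded set is taken from Marron (1985), where the set is fixed.

**Theorem 3:** *Let $K$ and $\Lambda_n$ be as above. For a tail class $\mathcal C$ the following are equivalent.*

(i) *Some estimator is consistent for every $f\in\mathcal C$.*

(ii) *$\mathcal C$ is resolvable.*

(iii) *There are nonrandom $r_n\to\infty$ such that, for every $f\in\mathcal C$,*

$$\sup_{\lambda\in\Lambda_n}\big|\hat R^{Trim}(\lambda)+H(f)\big|\to0\qquad\text{a.s.}$$

*Moreover, (ii) implies (iii) for every class $\mathcal C\subset\mathcal D$.*

So, as far as consistency on tail classes is concerned, nothing improves on the trimmed modified likelihood. The only choice to be made is how slowly the trimming is relaxed.

**Corollary 2:** *The following classes are resolvable, and so satisfy (iii).*

(a) *All $f\in\mathcal D$ with $H(p)<\infty$.*

(b) *All $f\in\mathcal D$ with $\int|f(x+h)-f(x)|\,dx=O(\omega(|h|))$ as $h\to0$, where $\omega$ is any given nondecreasing function with $\omega(0+)=0$.*

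(c) *Any countable subset of $\mathcal D$, and any countable union of resolvable classes.*

*Furthermore, every tail class which admits a consistent estimator is strictly contained in another which does.*

Part (a) includes the counterexample of Marron and Taylor. Part (b) requires no further tail condition, and every $f\in\mathcal D$ satisfies it for some $\omega$. By (c), each $f\in\mathcal D$ has a trimming sequence which works for it. By Theorem 1, no rule can find such a sequence from the data for all $f$. The last assertion shows that there is no weakest sufficient condition of this kind.

To see what distinguishes the entropy, consider

$$\theta(f)=\int\Phi(f(x))\,dx,$$

where $\Phi:[0,\infty)\to\mathbb R$ is continuous and $\Phi(0)=0$. Let $\mathcal D_\Phi$ be the set of densities with $\int|\Phi(f)|<\infty$, and let $\Psi$ be the greatest convex minorant of $|\Phi|$ on $[0,\infty)$.

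**Theorem 4:** *There is an estimator which converges in probability to $\theta(f)$ for every $f\in\mathcal D_\Phi$ if and only if, for some constant $C$,*

$$|\Phi(t)|\le C\,\big(t+\Psi(t)\big)\qquad\text{for all }t\ge0. \tag{3.3}$$

*In that case a histogram estimator converges almost surely for every $f\in\mathcal D_\Phi$.*

For instance, the Rényi integral $\int f^\alpha$, $\alpha>0$, can be estimated in this universal sense exactly when $\alpha\ge1$. Condition (3.3) holds for $t\log_+t$ and fails for $t\log t$, so the difficulty with entropy lies where $f$ is small. It can also fail through large values, as it does for $t^2\sin^2t$.

Theorem 4 also shows that some hypothesis on $\mathcal C$ is needed in Theorem 3. On the class of all uniform densities, $H(f)=-\log\int f^2$ can be estimated consistently. Yet this class is not resolvable, since otherwise its union with the class in Corollary 2(a) would be, contrary to Theorem 1(a).

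## Appendix: Proof of Theorems

Write $P_f$ for probability under $f$. Recall that for integrable $g$, $\Pi_kg\to g$ almost everywhere and in $L_1$.

By Jensen's inequality, $G_k(f,B)$ is nonnegative and nonincreasing in $k$. It is additive in $B$, and $G_k(cf,B)=cG_k(f,B)$ for $c>0$. Since $t\log t\ge-1/e$ and $B$ has finite volume, Fatou's lemma in (3.1) gives

$$G_k(f,B)\downarrow0\quad\text{as }k\to\infty. \tag{A.1}$$

If $f\in\mathcal D$ is supported in $B$, then $H(\Pi_kf)=H(f)+G_k(f,B)$.

For densities $g_j$ and $g$, write $g_j\Rightarrow g$ if $\int_Ig_j\to\int_Ig$ for every cube $I$ of every order, and $\sup_j\int_{\{g_j>M\}}g_j\to0$ as $M\to\infty$.

**Lemma 1:** *Let $\mathcal E$ be an event determined by $X_1,\dots,X_n$ and the randomization. Then $|P_f(\mathcal E)-P_g(\mathcal E)|\le n\|f-g\|_1$. If $g_j\Rightarrow g$, then $P_{g_j}(\mathcal E)\to P_g(\mathcal E)$.*

*Proof.* Write $P_f(\mathcal E)=\int\phi\,f^{\otimes n}$ with $0\le\phi\le1$. The first assertion follows by changing one factor at a time.

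For the second, fix $\varepsilon>0$. Choose $s$ and $M$ so that $\{x\in Q_s:h(x)\le M\}$ has $h$-probability at least $1-\varepsilon$, for $h=g$ and for $h=g_j$ with $j$ large. Choose $\phi'$ with values in $[0,1]$, vanishing off $Q_s^n$ and constant on products of cubes of some one order, such that $\int_{Q_s^n}|\phi-\phi'|\le\varepsilon M^{-n}$. For all these $h$,

$$\int|\phi-\phi'|\,h^{\otimes n}\le(n+1)\varepsilon .$$

Also $\int\phi'g_j^{\otimes n}\to\int\phi'g^{\otimes n}$, these being finite sums of products of cube probabilities. Since $\varepsilon$ is arbitrary, the result follows. ∎

**Lemma 2:** *Let $\mathcal X$ be a nonempty complete metric space of densities, in which convergence implies $L_1$ convergence. Suppose that for every nonempty open $V\subset\mathcal X$ and every $m$ there are a density $u$ and a sequence $u_k\in V$ with*

$$u_k\Rightarrow u,\qquad\lim_{n\to\infty}P_u(T_n>m)=1 .$$

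*Then for each $g$ in a dense $G_\delta$ subset of $\mathcal X$, $T_n\to+\infty$ in $P_g$-probability along a subsequence.*

*Proof.* Let

$$O_m=\{g\in\mathcal X:\ P_g(T_n>m)>1-1/m\ \text{ for some }n\ge m\}.$$

This set is open, by the first part of Lemma 1. Given $V$, take $u$ and $u_k$ as above, and fix $n\ge m$ with $P_u(T_n>m)>1-1/m$. By the second part of Lemma 1, $u_k\in O_m$ for large $k$. So $O_m$ is dense, and Baire's theorem applies to $\bigcap_mO_m$. ∎

Note that $u$ need not belong to $\mathcal X$.

### Proof of Theorem 1

(a) Let $\mathcal X=\{1_A:|A|=1\}$, a closed subset of $L_1$. Fix $1_A\in\mathcal X$, $0<\varepsilon<1$ and $m$. Take a bounded $A'\subset A$ of volume $1-\varepsilon$, and a union $B$ of $L$ unit cubes disjoint from $A'$. The density

$$u=1_{A'}+(\varepsilon/L)1_B$$

is bounded and has bounded support. Its entropy is $\varepsilon\log(L/\varepsilon)$, which exceeds $m$ for large $L$. For such $L$, $P_u(T_n>m)\to1$.

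Let $B_k\subset B$ occupy the fraction $\varepsilon/L$ of each cube of order $k$ in $B$, and put $u_k=1_{A'\cup B_k}$. Then $u_k\in\mathcal X$, $u_k\Rightarrow u$ and $\|u_k-1_A\|_1\le2\varepsilon$. Lemma 2 applies.

(b) Let $\mathcal X$ be the set of $C^\infty$ members of $\mathcal D$ which vanish at infinity. It is complete under the metric

$$\|f-g\|_1+\|f\log f-g\log g\|_1+\|f-g\|_\infty+\sum_{j\ge1}2^{-j}\min\big(1,\|f-g\|_{C^j(Q_j)}\big).$$

Fix $f\in\mathcal X$, and a $C^\infty$ density $w$ with compact support in $(0,1)^d$. For $s\ge2$, let $\chi_s$ be smooth with $1_{Q_s}\le\chi_s\le1_{Q_{s+1}}$, and put

$$f_s=(1-1/s)\chi_sf,\qquad\varepsilon_s=1-\int f_s>0 .$$

Let $b(x)=L^{-d}w((x-x_0)/L)$, with $L$ so large that $b\le1$, and with $x_0$ such that $b$ vanishes on $Q_{s+1}$.

For a cube $I$ of order $k$ with lower corner $x_I$, put $t_I=(\int_Ib)^{1/d}\le2^{-k}$, and define

$$v_k(x)=\sum_{I:\,t_I>0}w\big((x-x_I)/t_I\big).$$

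The finitely many terms have disjoint supports, and $\int_Iv_k=\int_Ib$. Also $\|v_k\|_\infty=\|w\|_\infty$ and $\int v_k|\log v_k|=\int w|\log w|$.

Set $u=f_s+\varepsilon_sb$ and $u_k=f_s+\varepsilon_sv_k$. Then $u_k\in\mathcal X$ and $u_k\Rightarrow u$. As $s\to\infty$ one has $\varepsilon_s\to0$, and $u_k\to f$ in $\mathcal X$ uniformly in $k$ and $L$. For the second term of the metric this follows from dominated convergence, since $|f_s\log f_s|\le f|\log f|+f/e$, and from

$$\int\varepsilon_sv_k|\log(\varepsilon_sv_k)|\le\varepsilon_s|\log\varepsilon_s|+\varepsilon_s\int w|\log w| .$$

So $s$ may be fixed so that all $u_k$ lie in a given neighborhood of $f$. The density $u$ is smooth and has bounded support, and $H(u)$ equals $\varepsilon_sd\log L$ plus a term not depending on $L$. Taking $L$ large gives $H(u)>m$, and Lemma 2 applies. ∎

### Proof of Theorem 2

Sufficiency follows from Corollary 2(a), proved below.

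Suppose that $H(p)=\infty$, and that $T_n$ is consistent for all $f\in\mathcal D$ with $f\le1$ and cube probabilities $p$. Let $\mathcal X$ consist of the indicators $1_A$ with cube probabilities $p$. This is a nonempty closed subset of $L_1$.

Fix $1_A\in\mathcal X$, $\varepsilon>0$ and $m$. Choose $s$ so that the cubes outside $Q_s$ have total probability less than $\varepsilon$. Then choose $r>s$ so that the sum of $-p_z\log p_z$ over the cubes of $B=Q_r\setminus Q_s$ exceeds $m$.

Let $u=1_A$ off $B$, and $u=p_z$ on each unit cube $z+[0,1)^d$ in $B$. Then $u\le1$, $u$ has cube probabilities $p$, and $m<H(u)<\infty$. Hence $P_u(T_n>m)\to1$.

Let $u_k=1_A$ off $B$. On each unit cube $z+[0,1)^d$ in $B$, let $u_k$ be the indicator of a set occupying the fraction $p_z$ of every subcube of order $k$. Then $u_k\in\mathcal X$, $u_k\Rightarrow u$ and $\|u_k-1_A\|_1\le2\varepsilon$.

By Lemma 2, $T_n$ diverges along a subsequence at some member of $\mathcal X$. All members of $\mathcal X$ have entropy zero, so this is a contradiction. ∎

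The remark following Theorem 2 is checked as follows. For fixed $\lambda$ there are $k$ and $c>0$ with $f*K_\lambda\ge c\,\Pi_kf$, as in (A.5) below. Thus $\int\log(f*K_\lambda)\,dF\ge\log c-H(p)$. On the other hand, $f*K_\lambda\le Cq_z$ on $z+[0,1)^d$, where the probability distribution $q$ is a finite moving average of $p$. So the integral is at most $\log C+\sum p_z\log q_z\le\log C-H(p)$.

### Proof of Corollary 1

If the lower limit is positive, then $E\varphi(|X|)<\infty$ implies $E\log(1+|X|)<\infty$. Taking $q_z$ proportional to $(1+|z|)^{-d-1}$ gives $H(p)\le-\sum p_z\log q_z<\infty$, and Corollary 2(a) applies.

Otherwise choose $R_j$, with $R_1$ large, such that

$$R_{j+1}>2R_j,\qquad\log R_j\ge2^j,\qquad\varphi(R_j)\le2^{-j}\log R_j .$$

The shell $\{R_j/2\le|x|\le R_j\}$ contains at least $R_j/4$ unit cubes. Divide the mass $1/\log R_j$ equally among them, and give any remaining mass to $[0,1)^d$. Every density with these cube probabilities has $E\varphi(|X|)\le\varphi(\sqrt d)+1$, while

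$$H(p)\ge\sum_j\frac{\log(R_j/4)}{\log R_j}=\infty .$$

Theorem 2 completes the proof. ∎

### Proof of Theorem 3

Clearly (iii) implies (i).

**(i) implies (ii).** The key step is to show that a consistent estimator must, at one of boundedly many sample sizes, report nearly the entropy of a fixed histogram or more. Let $T_n$ be consistent on $\mathcal C$. Let $\mathcal K_r$ be the set of densities $g$ supported in $Q_r$ with $\int g\log_+g\le r$. Then $\mathcal K_r\subset\mathcal C$.

*Claim.* For every $r$ there are integers $k_r$ and $N_r$ such that, for each $g\in\mathcal K_r$,

$$P_g\big(T_n>H(\Pi_{k_r}g)-1/r\big)>1-1/r\qquad\text{for some }n\in[r,N_r]. \tag{A.2}$$

Suppose not. Then for each $j\ge r$ there is $g_j\in\mathcal K_r$ violating (A.2) with $k_r=N_r=j$. Since $\int_{\{g_j>M\}}g_j\le r/\log M$, the $g_j$ are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L_1(Q_r)$ to a density $g$. Along this subsequence $g_j\Rightarrow g$.

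For each $k$, Jensen's inequality gives

$$\int\Pi_kg\log_+\Pi_kg=\lim_j\int\Pi_kg_j\log_+\Pi_kg_j\le r,$$

so $g\in\mathcal K_r$ by Fatou's lemma. By consistency at $g$ and by (A.1), one may fix $n\ge r$ and $k$ with

$$P_g\Big(T_n>H(g)-\frac1{2r}\Big)>1-\frac1r,\qquad H(\Pi_kg)<H(g)+\frac1{2r}.$$

For large $j$ in the subsequence, the first inequality remains true with $P_{g_j}$ in place of $P_g$, by Lemma 1. For large $j$ one also has $j\ge\max(n,k)$ and

$$H(\Pi_jg_j)\le H(\Pi_kg_j)<H(g)+\frac1{2r},$$

because $H(\Pi_kg_j)\to H(\Pi_kg)$. Hence $P_{g_j}(T_n>H(\Pi_jg_j)-1/r)>1-1/r$. This contradicts the choice of $g_j$, and proves the claim.

Increasing $k_r$ preserves (A.2), so assume $k_r\to\infty$. It will be shown that (3.2) holds for this sequence. Suppose instead that $f\in\mathcal C$ and

$$\limsup_rG_{k_r}(f,Q_r)>\eta>0 .$$

By (A.1), $G_{k_r}(f,Q_s)\to0$ for each fixed $s$. So integers $1=s_1<r_1<s_2<r_2<\cdots$ can be chosen successively with

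$$G_{k_{r_m}}(f,\,Q_{r_m}\setminus Q_{s_m})>\eta,\qquad N_{r_m}\,F(Q_{s_{m+1}}^c)\le1/m . \tag{A.3}$$

Put

$$A=\bigcup_m(Q_{r_m}\setminus Q_{s_m}),\qquad a=F(A),\qquad a_m=F(A\cap Q_{r_m}).$$

By (A.3), $a_1>0$. Define

$$g=f1_A/a,\qquad g_m=f1_{A\cap Q_{r_m}}/a_m .$$

Then $g\in\mathcal C$, and $H(g_m)\to H(g)$ by dominated convergence. The integrals $\int g_m\log_+g_m$ are bounded, so $g_m\in\mathcal K_{r_m}$ for large $m$. Since $a_m\le1$, (A.3) gives

$$H(\Pi_{k_{r_m}}g_m)\ge H(g_m)+\eta,\qquad\|g-g_m\|_1=\frac{2(a-a_m)}a\le\frac2{a\,m\,N_{r_m}} .$$

Apply (A.2) to $g_m$, and let $n_m\in[r_m,N_{r_m}]$ be the resulting sample size. By Lemma 1,

$$P_g\big(T_{n_m}>H(g_m)+\eta-1/r_m\big)\ge1-\frac1{r_m}-\frac2{am}\to1 .$$

As $n_m\to\infty$, this contradicts consistency at $g$.

**(ii) implies (iii).** Here $\mathcal C$ is any subset of $\mathcal D$ satisfying (3.2). Take $c,\rho>0$ with $K\ge c$ on $[-\rho,\rho]^d$. Let $\kappa(\lambda)$ be the least $k\ge0$ with $2^{-k}\le\rho\lambda$. Since $\kappa(\bar\lambda_n)\to\infty$, there are integers $r_n\to\infty$ such that, for large $n$,

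$$r_n\le\log n,\qquad k_{r_n}\le\kappa(\bar\lambda_n). \tag{A.4}$$

Fix $f\in\mathcal C$. Write $Q=Q_{r_n}$, $\varepsilon_n=r_n^{-d-1}$ and

$$\ell_n(\lambda)=\int_Qf\log(f*K_\lambda+\varepsilon_n).$$

First it is shown that $\ell_n(\lambda_n)\to-H(f)$ for every sequence $\lambda_n\in\Lambda_n$, which is the same as uniform convergence over $\Lambda_n$. Put $h_n=f*K_{\lambda_n}+\varepsilon_n$ and $u_n=\Pi_{\kappa(\lambda_n)}f$. For large $n$, the cubes of order $\kappa(\lambda_n)$ have side between $\rho\lambda_n/2$ and $\rho\lambda_n$. Restricting the convolution to the cube which contains the point gives

$$f*K_{\lambda_n}\ge c(\rho/2)^d\,u_n . \tag{A.5}$$

Since $\log t\ge1-1/t$,

$$\int_Qf\log\frac f{h_n}\ge\int_Q(f-h_n)\ge-F(Q^c)-\frac{2^d}{r_n}\to0 .$$

In the other direction, (A.4) and the monotonicity of $G_k$ give

$$\int_Qf\log\frac f{h_n}\le G_{k_{r_n}}(f,Q_{r_n})+\int\log_+\frac{u_n}{h_n}\,dF .$$

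The first term tends to zero by (3.2). The integrand of the second is bounded, by (A.5). It tends to zero in $F$-probability, because $u_n$ and $f*K_{\lambda_n}$ both tend to $f$ in $L_1$, and $\varepsilon_n\to0$. As $\int_Qf\log f\to-H(f)$, it follows that

$$\sup_{\lambda\in\Lambda_n}|\ell_n(\lambda)+H(f)|\to0 . \tag{A.6}$$

Next take a grid of $O(n\log n)$ points of $\Lambda_n$, including both endpoints, with consecutive ratios at most $1+1/n$. Since $\lambda^dK_\lambda$ is nondecreasing in $\lambda$, if $\lambda$ lies between consecutive grid points $\mu<\mu'$ then

$$\hat R^{Trim}(\mu)-d/n\le\hat R^{Trim}(\lambda)\le\hat R^{Trim}(\mu')+d/n . \tag{A.7}$$

So only grid points need be considered.

Fix a grid point $\lambda$, condition on $X_i$, and put $M_i=f*K_\lambda(X_i)$ and $b_n=\|K\|_\infty n^{\gamma d}$. Then $f_\lambda(X_i,\mathbf X_{(i)})$ is an average of $n-1$ independent variables in $[0,b_n]$, each with mean $M_i$ and variance at most $b_nM_i$. With $\delta_n=1/\log n$, Bernstein's inequality gives

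$$P\Big(|f_\lambda(X_i,\mathbf X_{(i)})-M_i|>\delta_n(M_i+\varepsilon_n)\Big)\le2\exp\Big(-\frac{(n-1)\delta_n^2\varepsilon_n}{3b_n}\Big).$$

The exponent is of order at least $n^{1-\gamma d}/(\log n)^{d+3}$. Outside these events, and for large $n$, $\hat R^{Trim}(\lambda)$ is within $2\delta_n$ of

$$n^{-1}\sum_{i=1}^n1_Q(X_i)\log(M_i+\varepsilon_n).$$

This is an average of independent variables with mean $\ell_n(\lambda)$, each bounded in absolute value by a constant times $\log n$. By Hoeffding's inequality, it differs from $\ell_n(\lambda)$ by more than $\delta_n$ with probability at most $2\exp(-c'n/\log^4n)$, for some $c'>0$.

Both probability bounds remain summable in $n$ after summation over $i$ and over the grid. The Borel–Cantelli lemma, (A.6) and (A.7) now give (iii). ∎

### Proof of Corollary 2

(a) The quantity $G_0(f,Q_r)$ increases to $H(p)-H(f)<\infty$. Take $k_r=r$, and note that for $s<r$

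$$G_r(f,Q_r)\le G_r(f,Q_s)+G_0(f,Q_r\setminus Q_s).$$

Let $r\to\infty$, and then $s\to\infty$.

(b) Choose $k_r\to\infty$ with $\omega(\sqrt d\,2^{-k_r})\le1/r$, and put $u=\Pi_{k_r}f$. Then

$$\|f-u\|_1\le2^d\sup_{|h|\le\sqrt d\,2^{-k_r}}\int|f(x+h)-f(x)|\,dx=O(1/r).$$

With $\psi(t)=t\log_+(1/t)$,

$$G_{k_r}(f,Q_r)=\int_{Q_r}(f\log_+f-u\log_+u)+\int_{Q_r}\big(\psi(u)-\psi(f)\big).$$

The first integral has upper limit at most zero, by Fatou's lemma. For $0<\tau<1$ and $t\ne1$, one has $|\psi'(t)|\le1+\log(1/\tau)+\log_+(\tau/t)$. Therefore

$$|\psi(s)-\psi(t)|\le|s-t|\big(1+\log(1/\tau)\big)+\tau .$$

Taking $\tau=r^{-d-1}$ shows that the second integral is $O(r^{-1}\log r)$.

(c) A single density is resolvable by (A.1). If the $j$th of countably many classes is resolved by $k^{(j)}_r$, then their union is resolved by $k_r=\max_{j\le r}k_r^{(j)}$.

For the last assertion, let $\mathcal C$ be a tail class admitting a consistent estimator. It is resolvable by Theorem 3, and $\mathcal C\neq\mathcal D$ by Theorem 1. Take $f_0\in\mathcal D\setminus\mathcal C$, and let $k_r\to\infty$ resolve $\mathcal C\cup\{f_0\}$. The class

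$$\{f\in\mathcal D:\ G_{k_r}(f,Q_r)\to0\}$$

is resolvable and strictly contains $\mathcal C$. It is a tail class, by (A.1) and the additivity and homogeneity of $G_k$. ∎

### Proof of Theorem 4

Suppose (3.3) holds, and let $f\in\mathcal D_\Phi$. Since $0\le\Psi\le|\Phi|$, the function $f+\Psi(f)$ is integrable. By Jensen's inequality,

$$|\Phi(\Pi_rf)|\le C\,\Pi_r\big(f+\Psi(f)\big).$$

The right side converges almost everywhere and in $L_1$, and $\Phi(\Pi_rf)\to\Phi(f)$ almost everywhere. By the generalized dominated convergence theorem,

$$\theta_r(f):=\int_{Q_r}\Phi(\Pi_rf)\to\theta(f).$$

Now $\theta_r$ is a uniformly continuous function of the probabilities of the finitely many cubes of order $r$ in $Q_r$. Let $\hat\theta_{r,n}$ be the same function of the empirical frequencies. By Hoeffding's inequality there is $n_r$, not depending on $f$, such that

$$P_f\big(|\hat\theta_{r,n}-\theta_r(f)|>1/r\big)\le n^{-2}\qquad\text{for }n\ge n_r .$$

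For large $n$, let $r(n)$ be the largest $r\le n$ with $n_r\le n$. Then $r(n)\to\infty$, and $\hat\theta_{r(n),n}\to\theta(f)$ almost surely.

Conversely, suppose that (3.3) fails and that $T_n\to\theta(f)$ in probability for every $f\in\mathcal D_\Phi$. The space $\mathcal X=\mathcal D_\Phi$ is complete under the metric

$$\|f-g\|_1+\|\Phi(f)-\Phi(g)\|_1 .$$

The hypothesis of Lemma 2 will be checked for $|T_n|$.

Fix $f\in\mathcal X$ and $m$. Put $\Gamma(t)=t+|\Phi(t)|$ and $m'=m+2+|\theta(f)|$. Choose a bounded set $W$, with $F(W)>0$, on which $f$ is bounded above and away from zero. Then $\Gamma(f)\le C_ff$ on $W$ for some constant $C_f$.

For any $M$ there is $t>0$ with $|\Phi(t)|>M(t+\Psi(t))$. Put $v=m'/|\Phi(t)|$, so that

$$v\,(t+\Psi(t))<m'/M. \tag{A.8}$$

In one dimension the greatest convex minorant is the infimum over two-point convex combinations. So there are $t_0,t_1\ge0$ and $\alpha\in[0,1]$ with

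$$\alpha t_0+(1-\alpha)t_1=t,\qquad\alpha\Gamma(t_0)+(1-\alpha)\Gamma(t_1)\le2\,(t+\Psi(t)). \tag{A.9}$$

Take $M$ so large that $m'/M<F(W)$; then $vt<F(W)$. Choose a box $B$ of volume $v$, disjoint from $W$ and so remote that $\int_B\Gamma(f)<vt$. Then choose $W'\subset W$ with $F(W'\cup B)=vt$. By (A.8),

$$\int_{W'\cup B}\Gamma(f)\le(C_f+1)\,m'/M. \tag{A.10}$$

Let $u$ equal $0$ on $W'$, $t$ on $B$, and $f$ elsewhere. Then $u\in\mathcal D_\Phi$, and for large $M$

$$|\theta(u)|\ge m'-|\theta(f)|-(C_f+1)m'/M>m+1 .$$

Hence $P_u(|T_n|>m)\to1$.

Divide $B$ into $k^d$ congruent boxes. Let $u_k$ equal $t_0$ on a fraction $\alpha$ of each of them, $t_1$ on the rest of $B$, and $u$ off $B$. Then $u_k\in\mathcal X$ and $u_k\Rightarrow u$. By (A.8)–(A.10), the distance from $u_k$ to $f$ is at most $(C_f+3)m'/M$ for every $k$. This is as small as desired when $M$ is large.

Lemma 2 now gives $g\in\mathcal D_\Phi$ under which $|T_n|\to\infty$ in probability along a subsequence. Since $\theta(g)$ is finite, this is a contradiction. ∎
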